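# Bandits with Budgets and Gross Substitutes: Minimax Regret Θ̃(K√T) for Comparable Gaps and Long Horizons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In bandits with budgets, and in rotting bandits, an oracle that knows the means plays greedily, and learning has the same regret order as in the classical bandit. We ask whether this remains true when arms interact. The mean rewards are the marginal gains of an unknown function of the play counts. This function satisfies an exchange property which makes the greedy policy optimal. The class contains non-decreasing budgets, rotting arms, gross substitutes valuations and arbitrary common drift.

With $K$ arms and horizon $T$, every policy has worst-case regret $\Omega(K\sqrt T)$, a factor $\sqrt K$ above the classical rate. This holds for gross substitutes valuations once $T\ge CK^8$.

Suppose now that the non-zero gaps between available means lie in $[\Delta,\kappa\Delta]$. We give an algorithm which knows $\Delta$ and $T$ and has regret $O(\kappa K\sqrt{T\log (KT)})$. For fixed $\kappa\ge4$, $\Delta\le 1/32$ and $T\Delta^2\ge CK^4$, this is minimax optimal up to the logarithm. With no assumption on the gaps, a second algorithm has regret $\tilde O(K^{3/2}\sqrt T)$, and a factor $\sqrt K$ remains open.

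**Keywords:** ad-display optimization; multi-armed bandits; budgets; gross substitutes; rotting bandits; minimax regret

## 1. INTRODUCTION

Combes, Jiang and Srikant [4] studied bandits in which each arm may be played only up to a budget that grows over time. Their analysis rests on an ordering lemma, which shows that the greedy policy is optimal and that a learner's mistakes do not propagate. They expected this property to extend to other bandit problems. For rotting bandits, where the mean of an arm decays with its own use, the greedy policy is again optimal and regret $\tilde O(\sqrt{KT})$ is achievable [13].

In both models, playing one arm leaves the others unchanged. Ads, however, share campaign budgets and tire the same audience. An impression may also be credited to one of several contracts, and reassigned when a better impression arrives. In many such systems the greedy policy is still optimal. We study how much learning costs in them.

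The learner does not know how the arms interact, cannot undo a play, and never visits the same state twice. The best arm may change at every step. The benchmark is the best sequence of $T$ plays.

### Our contribution

(a) We prove a regret lower bound of order $K\sqrt T$ for long horizons (Theorem 4.1). It holds for a gross substitutes valuation fixed in advance, with all arms always available. The $\tilde O(\sqrt{KT})$ rate of rotting bandits therefore does not extend to interacting arms, even when the greedy policy is optimal and all means are non-increasing.

(b) We match this bound, up to a factor $\sqrt{\log(KT)}$, when the non-zero gaps are within a constant factor of a known $\Delta$ (Theorem 5.1). The upper bound does not depend on $\Delta$. It allows general budgets and non-monotone means.

(c) For arbitrary gaps we obtain regret $\tilde O(K^{3/2}\sqrt T)$ (Theorem 5.3), with no bound on the total variation of the means. The exponent of $T$ is optimal.

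(d) Both upper bounds follow from a replacement for the ordering lemma (Lemma 3.1). If an arm has been played $B$ times too often, then one fixed arm beats it throughout the next $B$ steps, whatever the learner does.

### Related Work

Per-arm budgets were analysed by coupling arguments in [4, 15]. Bandits with knapsacks [1] allow shared resources, but the budgets are known and the reward distributions are fixed. Rotting bandits were introduced in [8, 9], and their minimax rate was found in [13]. Regret is linear when decay through use is freely mixed with decay through time [14]. Genalti et al. [7] let a play affect the neighbouring arms in a graph. For rotting rewards they show that disjoint cliques are learnable and general graphs are not.

The closest work is that of Oki and Sakaue [12], who maximize an unknown $M^\natural$-concave (gross substitutes) function from noisy values. Their learner may query any point repeatedly, whereas ours follows a single increasing path. They show that the local errors of the greedy algorithm add up, and our Proposition 2 is their argument. That bound reduces learning to tracking the best arm, which costs order $T^{2/3}$ under bounded variation [2, 14]. Our algorithms do not track the best arm.

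Our exchange property comes from [11], and is closely related to the well-layered maps of [5]. The proof of Lemma 3.1 uses standard exchange steps from discrete convex analysis [10]. One step of our lower bound hides an improved arm at a random time, as in [6]. The use of cycles in our second algorithm is inspired by internal regret minimization [3].

Section 2 gives the model and Section 3 its basic properties. Sections 4 and 5 state the lower and upper bounds. Section 6 concludes. Proofs are in Section 8, and a concentration inequality is in the appendix.

## 2. THE MODEL

There are $K\ge2$ arms and a known horizon $T$. For $x\in\mathbb Z_+^K$ write $|x|=\sum_kx_k$, and let $e_k$ be the $k$-th unit vector. An instance is an unknown function
$$f:\{x\in\mathbb Z_+^K:|x|\le T\}\to\mathbb R\cup\{-\infty\},\qquad f(0)=0 .$$
Its domain is the set where it is finite.

Let $x(n)$ be the vector of play counts after $n$ steps. At time $n$ the learner sees the available set
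$$A(n)=\{k: f(x(n-1)+e_k)>-\infty\}.$$
She selects $k(n)\in A(n)$ and receives a reward $X(n)\in[0,1]$ with conditional mean $\mu_{k(n)}(n)$, where
$$\mu_k(n)=f(x(n-1)+e_k)-f(x(n-1)).$$
We assume that each $x$ in the domain with $|x|<T$ has an available arm, and that available arms have means in $[0,1]$. The only structural assumption is the following.

**Exchange property (E).** If $x,y$ are in the domain, $|x|\le|y|$ and $x_i>y_i$, then there is $j$ with $x_j<y_j$ and
$$f(x)+f(y)\le f(x-e_i+e_j)+f(y+e_i-e_j).$$

The sample path regret and the regret of a policy $\pi$ are
$$r(T)=\max_{|y|=T}f(y)-f(x(T)),\qquad R^\pi(T)=\mathbb E[r(T)].$$

The upper bounds also allow $f$ to be random, as long as the assumptions above hold on every sample path. We then need only a filtration $(\mathcal F_n)$, containing the history, such that:

- $A(n)$ and the means $\mu_k(n)$ are $\mathcal F_{n-1}$-measurable;
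- the policy's random draw at time $n$ is independent of $\mathcal F_{n-1}$;
- $\mathbb E[X(n)\mid\mathcal F_{n-1},k(n)]=\mu_{k(n)}(n)$.

This covers cost-per-click budgets and budgets that react to past rewards. The lower bounds use deterministic $f$ and Bernoulli rewards.

## 3. PRELIMINARY RESULTS

### 3.1 Some notations

An instance has *$(\Delta,\kappa)$-gaps*, where $0<\Delta\le1$, if at every state any two available means are either equal or differ by an amount in $[\Delta,\kappa\Delta]$. A minimal non-zero gap $\Delta$ alone gives this with $\kappa=1/\Delta$.

Let $V(b)=\max\{f(y):y\ge b,\ |y|=T\}$. The *loss* of the play at time $n$ is
$$L(n)=V(x(n-1))-V(x(n))\ge0 .$$
The losses telescope, so $r(T)=\sum_{n\le T}L(n)$.

### 3.2 Examples

A function is $M^\natural$-concave if, for all $x,y$ in its domain and all $i$ with $x_i>y_i$, the inequality in (E) holds either for some $j$ with $x_j<y_j$ or with $e_j$ replaced by $0$. This is the multi-unit form of the gross substitutes condition. Examples include linear rewards under polymatroid budgets, and sums of concave functions of the counts of nested groups such as ads, campaigns and advertisers [10].

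**Proposition 1.** *Property (E) holds for:*

*(i) every $M^\natural$-concave function;*

*(ii) the largest weight of a bijection between the $|x|$ plays in $x$ and the slots $1,\dots,|x|$, where a play of arm $k$ has an arbitrary weight $w_k(t)$ in slot $t$;*

*(iii) the general budgets model of [4], where arm $k$ has a constant mean and may be played at most $c_k(n)$ times up to time $n$, with $c_k$ non-decreasing.*

*It is preserved by adding any function of $|x|$, or concave functions of single coordinates.*

### 3.3 Optimal policy

**Proposition 2.** *For all $n$, $L(n)\le\max_{j\in A(n)}\mu_j(n)-\mu_{k(n)}(n)$. In particular, the greedy policy is optimal.*

The next lemma is deterministic and holds for every sequence of plays.

**Lemma 3.1 (Witness lemma).** *Fix $\gamma\ge0$ and an arm $k$. Divide $\{1,\dots,T\}$ into consecutive blocks of length at most $B$. Say that a block has a witness if there is one arm $j$ such that, at every time $n$ in the block,*
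$$k\in A(n)\quad\Longrightarrow\quad j\in A(n)\ \text{ and }\ \mu_j(n)>\mu_k(n)+\gamma .$$
*Then all but at most $2B$ of the plays of $k$ with loss above $\gamma$ lie in blocks that have a witness.*

## 4. REGRET LOWER BOUNDS

**Theorem 4.1.** *There are universal constants $c,C>0$ such that the following holds for every $K\ge8$ and every policy $\pi$.*

*(i) If $\Delta\le1/32$ and $T\Delta^2\ge CK^4$, then $R^\pi(T)\ge cK\sqrt T$ on some instance with $(\Delta,4)$-gaps.*

*(ii) If $T\ge CK^8$, then $R^\pi(T)\ge cK\sqrt T$ on some $M^\natural$-concave instance. This instance has $(\Delta,4)$-gaps for a value $\Delta$ of order $T^{-1/4}$.*

*In both cases all arms are always available, and the policy may know $\Delta$.*

Checking whether one of $K$ poor arms has improved takes about $K/\Delta^2$ plays. A learner who checks every $\ell$ steps may overplay her current arm by $\ell$ before noticing a change. If this happens to order $K$ different arms, the regret is at least of order
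$$\Delta\Big(K\ell+\frac T\ell\cdot\frac K{\Delta^2}\Big)\ge K\sqrt T .$$

The difficulty is that the learner can protect herself by staying behind the demand for her current arm. The same safety margin can then be reused for each arm in turn.

Our construction removes this option. It adds two weaker arms that can fill the unmet demand of the current arm. While that demand is large, the learner cannot see when a weaker arm has exhausted its own demand. She must therefore keep the margin small, which exposes her to the hidden change.

Property (E) cannot be replaced by concavity and diminishing returns.

**Proposition 3.** *Let $K=2$ and let $T$ be a multiple of 4. There are two concave functions, with non-increasing marginal gains in $[0,1]$, such that every policy has regret at least $T/24$ on one of them, even without noise.*

## 5. REGRET UPPER BOUNDS

### 5.1 Comparable gaps

Set $n_0=16\log(KT)/\Delta^2$ and $B=\lceil\sqrt{Tn_0}\rceil$. Time is divided into blocks of length $B$, of which the last may be shorter.

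**Algorithm 1: Split-and-Sort.** The algorithm keeps an ordered partition of the arms into classes. At the start of each block there is one class, and $S_k=N_k=0$ for all $k$. At time $n$:

1. Replace each class by its available part followed by its unavailable part, dropping empty parts.
2. Let $C(n)$ be the first class of available arms. Draw $k(n)$ uniformly from it.
3. If $|C(n)|\ge2$, add $X(n)$ to $S_{k(n)}$ and add $1/|C(n)|$ to $N_k$ for every $k\in C(n)$. If their common value $N_k$ is now at least $n_0$, replace $C(n)$ by singletons in decreasing order of $S_k$.

**Theorem 5.1.** *On every instance with $(\Delta,\kappa)$-gaps, Split-and-Sort satisfies*
$$R^\pi(T)\le18\,\kappa K\sqrt{T\log(KT)}+1 .$$

**Corollary 5.2.** *Let $K\ge8$, $\kappa\ge4$, $\Delta\le1/32$ and $T\Delta^2\ge CK^4$. The minimax regret over instances with $(\Delta,\kappa)$-gaps lies between $cK\sqrt T$ and $18\kappa K\sqrt{T\log(KT)}+1$. The same holds over the $M^\natural$-concave ones, for $T$ and $\Delta$ as in Theorem 4.1(ii).*

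### 5.2 Arbitrary gaps

Set $\Lambda=2\log(KT)$, $\beta=\lceil\sqrt{KT\Lambda}\rceil$ and $M=\lfloor\log_2(T/\beta)\rfloor$. Level $m\in\{1,\dots,M\}$ has margin $\gamma_m=2^{-m}$, block length $B_m=2^m\beta$ and threshold $\theta_m=4\Lambda2^m$.

A *claim* $(k,j,m)$ against arm $k$ concerns one block of level $m$. It asserts that whenever $k$ is available in that block, so is $j$, and $\mu_j\ge\mu_k+\gamma_m$.

**Algorithm 2: Cycle Testing.** At the start of each block of level $m$, open the claims $(k,j,m)$ for all $k\ne j$, each with balance zero. They expire at the end of the block. At time $n$:

1. Close each claim $(k,j,m)$ whose balance is at least $\theta_m$, or for which $k\in A(n)$ and $j\notin A(n)$.
2. If some available arm has no open claim against it, play it and end the step.
3. Otherwise select, for each $k\in A(n)$, an open claim $(k,\sigma(k),m(k))$ of smallest level. Let $C(n)$ be a cycle of the map $\sigma:A(n)\to A(n)$, and draw $k(n)$ uniformly from it.
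4. For each $k\in C(n)$, add to the balance of its selected claim
$$X(n)\big(\mathbf 1\{k(n)=k\}-\mathbf 1\{k(n)=\sigma(k)\}\big)+\frac{\gamma_{m(k)}}{2|C(n)|}.$$

A step takes $O(K^2\log T)$ operations. The rewards cancel around the cycle, so the total balance grows however the means change.

**Theorem 5.3.** *There is a universal constant $C'$ such that, on every instance, Cycle Testing satisfies*
$$R^\pi(T)\le C'K^{3/2}\sqrt T\,\log^{3/2}(KT).$$

## 6. CONCLUSION

The exchange property behind the greedy policy is enough for $\sqrt T$ regret. Interaction between arms does have a price: for comparable gaps and long horizons, the minimax regret is $\tilde\Theta(K\sqrt T)$ instead of $\tilde\Theta(\sqrt{KT})$. For arbitrary gaps we have shown only that the exponent of $K$ lies between $1$ and $3/2$. We have not determined the rate for short horizons.

## 7. REFERENCES

[1] A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. In *Proc. of FOCS*, 2013.

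[2] O. Besbes, Y. Gur, and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. In *Proc. of NIPS*, 2014.

[3] A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8, 2007.

[4] R. Combes, C. Jiang, and R. Srikant. Bandits with budgets: Regret lower bounds and optimal algorithms. In *Proc. of SIGMETRICS*, 2015.

[5] A. Dress and W. Terhalle. Well-layered maps: A class of greedily optimizable set functions. *Applied Mathematics Letters*, 8(5), 1995.

[6] A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. In *Proc. of ALT*, 2011.

[7] G. Genalti, M. Mussi, N. Gatti, M. Restelli, M. Castiglioni, and A. M. Metelli. Bridging rested and restless bandits with graph-triggering: Rising and rotting. *Journal of Machine Learning Research*, 27, 2026.

[8] H. Heidari, M. Kearns, and A. Roth. Tight policy regret bounds for improving and decaying bandits. In *Proc. of IJCAI*, 2016.

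[9] N. Levine, K. Crammer, and S. Mannor. Rotting bandits. In *Proc. of NIPS*, 2017.

[10] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[11] K. Murota and A. Shioura. M-convex function on generalized polymatroid. *Mathematics of Operations Research*, 24:95–105, 1999.

[12] T. Oki and S. Sakaue. No-regret M♮-concave function maximization: Stochastic bandit algorithms and hardness of adversarial full-information setting. arXiv:2405.12439, 2024.

[13] J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric, and M. Valko. Rotting bandits are no harder than stochastic ones. In *Proc. of AISTATS*, 2019.

[14] J. Seznec, P. Ménard, A. Lazaric, and M. Valko. A single algorithm for both restless and rested rotting bandits. In *Proc. of AISTATS*, 2020.

[15] A. Slivkins. Dynamic ad allocation: Bandits with budgets. arXiv:1306.0155, 2013.

## 8. PROOFS

### 8.1 Proof of Proposition 1

Statement (i) is part of [11, Theorem 4.2]. An exchange preserves $|x|$ and $|y|$, and brings the two vectors closer in coordinates $i$ and $j$. This proves the last assertion.

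For (ii) and (iii) we use one further fact: the maximum weight of an integral flow in a capacitated network is an $M^\natural$-concave function of the supplies at its sources [10, Theorem 9.27].

Give arm $k$ the tokens $(k,1),\dots,(k,T)$. In (ii), each of them has weight $w_k(t)$ in slot $t$. In (iii), token $(k,i)$ has weight $\mu_k$ and may use slot $t$ only if $c_k(t)\ge i$. Let $F_\lambda(x)$ be the best weight obtained by placing $x_k$ tokens of each arm $k$ in distinct slots, with a charge $\lambda t$ for using slot $t$. Then $F_\lambda$ is $M^\natural$-concave, so $F_\lambda(x)+\lambda|x|(|x|+1)/2$ satisfies (E).

As $\lambda\to\infty$, this function tends to the best weight using exactly the first $|x|$ slots, or to $-\infty$ if they cannot be filled. Property (E) passes to the limit, since there are finitely many choices of $j$. In (iii), the limit is $\sum_k\mu_kx_k$ on the count vectors reachable within the budgets. From such an $x$, the vector $x+e_k$ is reachable exactly when $x_k+1\le c_k(|x|+1)$. □

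### 8.2 Proof of Proposition 2

Let $k=k(n)$, assume $L(n)>0$, and let $y$ attain $V(x(n-1))$. Then $y_k<x_k(n)$. Property (E) for $(x(n),y,k)$ gives $j$ with $y_j>x_j(n)$ and
$$f(x(n))+f(y)\le f(x(n-1)+e_j)+f(y+e_k-e_j).$$
Since $y+e_k-e_j\ge x(n)$, the last term is at most $V(x(n))$. Hence $j\in A(n)$ and $L(n)\le\mu_j(n)-\mu_k(n)$. □

### 8.3 Proof of the witness lemma

Let $s$ be the first time at which $k$ is played with loss above $\gamma$. If there is no such time, there is nothing to prove. Choose $\eta\in(\gamma,L(s))$, and put $a=x_k(s-1)$ and $g(z)=f(z)+\eta z_k$. The function $g$ satisfies (E).

For $n\ge s$, let $b(n)$ be $x(n)$ with its $k$-th coordinate replaced by $a$. Let $Z(b,t)$ be the set of maximizers of $g$ over the domain, subject to $z\ge b$ and $|z|=t$. Each such set used below is non-empty, because $x(t)$ is feasible. For $z\in Z(b(n),n)$ and $j\neq k$, call $z_j-x_j(n)\ge0$ the *surplus* of $j$.

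**Step 1: the total surplus is $x_k(n)-a$.** It suffices to show that $z_k=a$. Let $y$ attain $V(x(s-1))$. Since $L(s)>0$, we have $y_k=a$. If $z_k>a$, then (E) for $(z,y,k)$ gives $j$ with $z_j<y_j$ and
$$f(z)+f(y)\le f(z-e_k+e_j)+f(y+e_k-e_j).$$
Here $y+e_k-e_j\ge x(s)$, so the last term is at most $f(y)-L(s)$. Thus $g(z-e_k+e_j)\ge g(z)+L(s)-\eta>g(z)$, contradicting the optimality of $z$.

**Step 2: an arm with positive surplus beats $k$.** Write $x=x(n-1)$. Let $z\in Z(b(n-1),n-1)$ satisfy $z_j>x_j$, and suppose $k\in A(n)$. The only coordinate in which $z$ is below $x+e_k$ is $k$. So (E) for $(z,x+e_k,j)$ gives
$$g(z)+g(x+e_k)\le g(z-e_j+e_k)+g(x+e_j).$$
The vector $z-e_j+e_k$ is at least $b(n-1)$, so its value is at most $g(z)$. Therefore $j\in A(n)$ and $\mu_j(n)\ge\mu_k(n)+\eta$.

**Step 3: one play removes at most one unit of surplus.** Let $b=b(n-1)$ and $z\in Z(b,n-1)$. Choose $z'\in Z(b,n)$ closest to $z$ in $\ell_1$ distance. If $z_i>z'_i$ for some $i$, then (E) for $(z,z',i)$ gives two vectors that are both at least $b$. Both must be optimal, and the second is closer to $z$ than $z'$ is. Hence $z'\ge z$.

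Let $l=k(n)$. If $z'\ge b(n)$, then $z'\in Z(b(n),n)$. In this case only the surplus of $l$ can fall, and by at most one.

Otherwise $l\ne k$ and $z'_l=b_l$. Take $w\in Z(b(n),n)$. Property (E) for $(w,z',l)$ gives $i$ with $w_i<z'_i$ and
$$g(w)+g(z')\le g(w-e_l+e_i)+g(z'+e_l-e_i).$$
Since $w-e_l+e_i\ge b$, the first term on the right is at most $g(z')$. Since $z'+e_l-e_i\ge b(n)$, this vector then belongs to $Z(b(n),n)$. Only the surplus of $i$ can fall, and by at most one.

**Step 4: conclusion.** Consider a block that starts after $k$ has been played at least $B$ times from time $s$ on. By Step 1, the total surplus just before the block is at least $B$. By Step 3, at most $B-1$ units are removed before its last play. Some arm therefore keeps a positive surplus throughout, and by Step 2 it is a witness. The earlier blocks contain at most $2B$ plays of $k$ from time $s$ on. □

### 8.4 Proof of Theorem 4.1

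Set $\varepsilon=1/2500$ and $J=\lfloor K/8\rfloor$. Let $\ell$ be the largest even integer not exceeding $\varepsilon^2\sqrt T/\Delta$, and let
$$N=\lfloor T/(4\ell J)\rfloor,\qquad \nu=\varepsilon^2/\Delta^2 .$$
If $T\Delta^2\ge CK^4$ with $C$ large enough, then
$$\ell\ge\frac{\varepsilon^2\sqrt T}{2\Delta},\qquad N\ge\max(K,400),\qquad\nu\le\ell/2 .$$

#### The instances

There are $J$ epochs, each with its own three arms $a,b,m$. There is one background arm $g$. The remaining $d\ge4J$ arms are *reserve* arms. We use the following types of slots, where $j$ denotes a reserve arm and unlisted weights are zero.

| Slot | Weights | Owner |
|---|---|---|
| $a$-slot | 2 for $a$ | $a$ |
| $b$-slot | 2 for $b$ | $b$ |
| $m$-slot | 3 for $m$; 2 for $a$ and $b$ | $m$ |
| $m$-slot upgraded for $j$ | as an $m$-slot, and 4 for $j$ | $j$ |
| $j$-slot | 4 for $j$ | $j$ |
| blank | none | $g$ |
| bonus | 4 for every arm | $g$ |

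Given a sequence of $T$ slots, let $\Phi$ be the function in Proposition 1(ii). Define
$$f(x)=\sum_{t\le|x|}h_t+\Delta\,\big(x_g+\Phi(x)\big),$$
where $h_t\in[1/4,1/2]$ is a fixed sequence shared by all instances. For part (i), take $h_t=1/2$. By Proposition 1, $f$ satisfies (E).

A bonus slot contributes 4 whichever arm fills it. The rest of $\Phi$ is a maximum-weight partial matching, and is a sum over the connected components of the remaining positive weights. Adding one play or one slot raises such a matching by an integer between 0 and 4, and a play of $g$ does not raise it. Hence $f$ has $(\Delta,4)$-gaps and all means lie in $[1/4,3/4]$.

Let $D_k(n)$ be the number of the first $n$ slots owned by $k$. Define the *excess*
$$O(n)=\sum_k\big(x_k(n)-D_k(n)\big)^+=\sum_k\big(D_k(n)-x_k(n)\big)^+ .$$
Counting the term $x_g$, the owner of a slot earns at least one more unit there than any other arm. Therefore $r(T)\ge\Delta\,O(T)$.

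Suppose, for a contradiction, that the policy has regret at most $\Delta W$ on all instances used below, where $W=\varepsilon\ell J$. Then, whenever $n$ is a multiple of $\ell$,
$$\mathbb E[O(n)]\le2W. \tag{1}$$
Indeed, replace all slots after $n$ by $j$-slots. The law of the first $n$ steps is unchanged, and the excess of every arm other than $j$ persists until time $T$. Doing this for two different reserve arms gives (1).

#### A random instance

An epoch consists of $N$ periods. A period consists of four runs of $\ell$ slots, in this order: $a$-slots, $b$-slots, $m$-slots and a background run. The background run has $\xi$ bonus slots followed by $\ell-\xi$ blanks. Here $\xi$ is uniform on $\{1,\dots,\ell/2\}$, independently for each period. Slots after the last epoch are blank.

Each epoch independently receives one of three treatments, each with probability $1/3$.

- It is left unmodified.
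- **Modification $\mathrm A(p,i)$**, with $p\in\{1,\dots,N\}$ and $i\in\{a,b\}$ uniform. After period $p$, the $i$-slots become slots of the other arm in $\{a,b\}$.
- **Modification $\mathrm B(q,j)$**, with $q\in\{5,\dots,N\}$ and the reserve arm $j$ uniform. The blanks of period $q-4$ become $j$-slots. The $m$-slots of periods $q-3,\dots,q$ are upgraded for $j$. Later $m$-slots of the epoch become blank.

For an epoch, let $H$ be the excess of its three arms at time $T$, and let $S$ be the number of plays of reserve arms during it. Reserve arms own at most $5\ell$ slots per epoch. Summing over epochs gives
$$\sum\mathbb E[H]\le\varepsilon\ell J,\qquad \sum\mathbb E[S]\le W+5\ell J\le6\ell J .$$
Some epoch therefore has both $\mathbb E[H]\le2\varepsilon\ell$ and $\mathbb E[S]\le12\ell$. Fix this epoch.

Write $\mathbb P_0$, $\mathbb P_{\mathrm A(p,i)}$ and $\mathbb P_{\mathrm B(q,j)}$ for the laws given its treatment. Then
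$$\mathbb E_0[S]\le36\ell,\qquad \operatorname*{avg}_{p,i}\mathbb E_{\mathrm A(p,i)}[H]\le6\varepsilon\ell,\qquad \operatorname*{avg}_{q,j}\mathbb E_{\mathrm B(q,j)}[H]\le6\varepsilon\ell. \tag{2}$$
Let $t_p$ be the last time of its $p$-th period.

#### Step 1: the policy must often keep up with the $m$-slots

Put $U(n)=D_m(n)-x_m(n)$ and $y(n)=\max(x_a(n),x_b(n))$. If the epoch is unmodified or has modification A, its three arms contribute
$$3\min(x_m,D_m)+2(x_a+x_b)-2\Big((x_a-D_a)^++(x_b-D_b)^+-U^+\Big)^+ \tag{3}$$
to $\Phi$. This is because each arm first fills its own slots, and the remaining plays of $a$ and $b$ then fill the free $m$-slots.

Let $\tau_p$ be the first time at which $y=(p+1)\ell$. Let $\mathcal G_p$ be the event that $\tau_p\le t_N$ and that no $n\in(t_p,\tau_p]$ satisfies both $y(n)>p\ell$ and $U(n)<2\ell$.

On $\mathcal G_p$, the unmodified instance and $\mathrm A(p,i)$ give the same value to every state visited up to $\tau_p$. Up to time $t_p$, they have the same slots. After $t_p$, both have $D_a,D_b\ge p\ell$, so the last term of (3) vanishes in both. Such a history therefore has the same probability under both laws.

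Under $\mathrm A(p,i)$, arm $i$ owns only $p\ell$ slots. If $i$ is the arm that reaches $(p+1)\ell$, then $H\ge\ell$. By (2),
$$\sum_{p=1}^N\mathbb P_0(\mathcal G_p)\le12\varepsilon N .$$

By (1), $\mathbb E_0[(N\ell-x_a(t_N))^+]\le2W\le N\ell/4$. So $y(t_N)\ge N\ell/2$ with probability at least $1/2$, and in that case $\tau_p\le t_N$ for at least $N/4$ values of $p$. The expected number of $p$ for which $\tau_p\le t_N$ but $\mathcal G_p$ fails is thus at least
$$N/8-12\varepsilon N\ge N/10 .$$

Each such $p$ gives a time $n$ in the epoch with $y(n)\in(p\ell,(p+1)\ell]$ and $U(n)<2\ell$. A period has length $4\ell$, so it contains such times for at most five values of $p$. If period $q$ contains one, then $x_m(n)>(q-1)\ell-2\ell$, and the event
$$\mathcal C_q=\{x_m(t_q)\ge(q-3)\ell\}$$
occurs. Hence $\sum_{q=5}^N\mathbb P_0(\mathcal C_q)\ge N/50-4\ge N/100$, and
$$\operatorname*{avg}_q\ \mathbb P_0(\mathcal C_q)\ge1/100. \tag{4}$$

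#### Step 2: keeping up exposes the policy to modification B

Under $\mathrm B(q,j)$, arm $m$ owns $(q-4)\ell$ slots, so $\mathcal C_q$ implies $H\ge\ell$. By (2),
$$\operatorname*{avg}_{q,j}\ \mathbb P_{\mathrm B(q,j)}(\mathcal C_q)\le6\varepsilon. \tag{5}$$

Fix $q$ and $j$. Call $j$ *fresh* if no earlier epoch was modified using $j$. Let $s_0=t_{q-4}-\ell$ be the time just before the background run of period $q-4$, and let $\xi$ now denote the parameter of that run. Put $v=x_j(s_0)$ and $u(n)=x_j(n)-v$.

Condition on the history up to $s_0$, on the other epochs, and on the parameters of the other runs. These data have the same law under $\mathbb P_0$ and $\mathbb P_{\mathrm B(q,j)}$, and are independent of $\xi$. Suppose $j$ is fresh. For each integer $\xi'$ with $v<\xi'\le\ell/2$, compare two instances:

- $f_0$, which is unmodified and has $\xi=\xi'$;
- $f_1$, which has modification $\mathrm B(q,j)$ and $\xi=\xi'-v$.

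The shift by $v$ hides the gain that earlier plays of $j$ receive from the new $j$-slots.

Consider a time $n\in[s_0,t_q]$ with $u(n)\le\nu$, and let $s=\min(n-s_0,\ell)$. Under $f_0$, the run contributes $4\min(s,\xi')$ to $\Phi$. Under $f_1$, it contributes
$$4\min(s,\xi'-v)+4\min\big(x_j(n),(s-\xi'+v)^+\big)=4\min\big(s,\xi'+u(n)\big).$$
The upgrades add nothing. When they appear, there are already $\ell-\xi'+v\ge x_j(n)$ slots in which $j$ earns its maximal weight 4 and other arms earn nothing. Consequently
$$f_1(x(n))-f_0(x(n))=4\Delta\min\big(u(n),(s-\xi')^+\big).$$

The minimum increases by 0 or 1 at each step. So, while $u\le\nu$, the two reward means differ at no more than $\nu$ times, and by $4\Delta$ each time. For Bernoulli means in $[1/4,3/4]$, each such time contributes at most $256\Delta^2/3$ to the Kullback–Leibler divergence.

Stop at $t_q$, or just before observing the reward of a play that makes $u>\nu$. By the chain rule and Pinsker's inequality, the two stopped laws are within $\sqrt{128/3}\,\varepsilon\le7\varepsilon$ in total variation. The stopped history determines the event $\mathcal C_q\cap\{u(t_q)\le\nu\}$. Since $\xi$ is uniform and $\xi'\mapsto\xi'-v$ is injective,
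$$\mathbb P_{\mathrm B(q,j)}(\mathcal C_q)\ge\mathbb P_0(\mathcal C_q,\ j\text{ fresh})-\mathbb P_0(j\text{ fresh},\ \xi\le v)-\mathbb P_0(u(t_q)>\nu)-7\varepsilon. \tag{6}$$

We now average the three probabilities on the right over $q$ and $j$.

- At least three quarters of the reserve arms are always fresh. By (4), the first average is at least $3/400$.
- Fresh arms own no slot up to $s_0$, so their counts $v$ sum to at most $O(s_0)$. By (1), the second average is at most $4W/(d\ell)\le\varepsilon$.
- We have $\sum_{q,j}u(t_q)\le5S$ and $(N-4)d\ge T/(2\ell)$. By (2) and Markov's inequality, the third average is at most $360\ell^2/(T\nu)\le360\varepsilon^2\le\varepsilon$.

Thus (5) and (6) give $15\varepsilon\ge3/400$, which is false for $\varepsilon=1/2500$. Some instance therefore has regret above
$$\Delta\varepsilon\ell J\ge\varepsilon^3K\sqrt T/32 .$$
This proves (i).

#### Gross substitutes

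For (ii), take $\Delta=\varepsilon T^{-1/4}/\sqrt{32}$. The condition on $T\Delta^2$ holds once $T/K^8$ exceeds a universal constant. Let
$$h_t=\tfrac12-4\Delta\big(\lceil t/\ell\rceil-1\big).$$
Then $h_t\ge1/2-8\Delta^2\sqrt T/\varepsilon^2=1/4$, so the proof above applies unchanged.

In every instance used, including those in (1), $h_t+\Delta w_k(t)$ is non-increasing in $t$ for each arm $k$. Indeed, weights never increase within a run, and $h_t$ falls by $4\Delta$ between runs. An optimal placement of $x$ in any distinct slots among $1,\dots,T$ can therefore use the first $|x|$ slots. So $f$ is a maximum-weight assignment value plus a linear term, and is $M^\natural$-concave by the fact quoted in Section 8.1. □

### 8.5 Proof of Proposition 3

Let $f_1(x)=x_1+2x_2/3$ and $f_2(x)=\min(x_1+x_2/3,\,T/2)+x_2/3$. They agree for $|x|\le T/2$, so $a=\mathbb E[x_2(T/2)]$ is the same under both. The regret under $f_1$ is at least $a/3$. Since $f_2(T/4,3T/4)=3T/4$, the regret under $f_2$ is at least
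$$3T/4-T/2-(a+T/2)/3=T/12-a/3 .$$
The two regrets sum to at least $T/12$. □

### 8.6 Proof of Theorem 5.1

By Proposition 2, every loss is at most $\kappa\Delta$. If $n_0\ge T$, then $r(T)\le\kappa\Delta\sqrt{Tn_0}$, which suffices. Assume $n_0<T$.

Apply Lemma 3.1 with $\gamma=0$. Apart from at most $2KB$ plays, every play with positive loss has a witness in its block. By the gap assumption, the witness is better by at least $\Delta$.

For each block and each pair $(k,j)$, apply Lemma A.1 to the times at which both arms belong to $C(n)$, with $\gamma=\Delta$ and $\theta=n_0\Delta/2$. While the two arms share a class, the sum in that lemma equals $S_k-S_j+N_k\Delta/2$. Outside an event of probability at most $TK^2e^{-n_0\Delta^2/8}=1/T$, a witness is therefore sorted ahead of the arm it beats whenever they are sorted together.

Work outside this event, and let $j$ be a witness against $k$. Splitting never puts $j$ behind $k$, because $j$ is available whenever $k$ is. So the class of $j$ never comes after that of $k$. It follows that $k$ is played only when $j\in C(n)$, and then $|C(n)|\ge2$.

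Each step with $|C(n)|\ge2$ adds one to $\sum_kN_k$, and each $N_k$ stays below $n_0+1$. A block thus has at most $K(n_0+1)$ such steps. Using $11\le n_0<T$,
$$r(T)\le\kappa\Delta\Big(2KB+\lceil T/B\rceil K(n_0+1)\Big)\le4.4\,\kappa\Delta K\sqrt{Tn_0}\le18\,\kappa K\sqrt{T\log(KT)} .$$
Since $r(T)\le T$, the exceptional event adds at most 1 to the expectation. □

### 8.7 Proof of Theorem 5.3

If $T<2\beta$, the bound follows from $r(T)\le T$. Otherwise $M\ge1$ and $T\gamma_M\le2\beta$. Level $m$ has at most $2T/B_m$ blocks, so there are at most $K^2T$ claims in total.

A true claim is never closed because of availability. Apply Lemma A.1 to the times at which a given claim is updated. The probability that it is true and reaches its threshold is at most $e^{-\gamma_m\theta_m/4}=e^{-\Lambda}$. With probability at least $1-1/T$, every true claim therefore stays open until it expires.

Let $G(n)=\gamma_{m(k(n))}$ if a cycle is sampled at time $n$, and $G(n)=0$ otherwise. Because $\sigma$ permutes $C(n)$, the reward terms in step 4 cancel. The total balance thus increases by exactly $\frac12\mathbb E[G(n)\mid\mathcal F_{n-1}]$ at time $n$. The final balance of a claim of level $m$ is at most $\theta_m+2\le5\Lambda2^m$. Hence
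$$\mathbb E\Big[\sum_nG(n)\Big]\le2\sum_{m=1}^MK^2\,\frac{2T}{B_m}\,5\Lambda2^m=\frac{20MK^2T\Lambda}{\beta}. \tag{7}$$

Losses are at most $1=2\gamma_1$. Consider the plays of arm $k$ with loss in $(\gamma_m,2\gamma_m]$. By Lemma 3.1, all but $2B_m$ of them lie in blocks with a true claim of level $m$ against $k$. On the event above, that claim is open. The play then comes from a cycle with $m(k)\le m$, so $L(n)\le2G(n)$. Summing over arms and levels gives, on this event,
$$r(T)\le T\gamma_M+\sum_{m=1}^M4KB_m\gamma_m+2\sum_nG(n).$$
Together with (7),
$$R^\pi(T)\le2\beta+4MK\beta+\frac{40MK^2T\Lambda}{\beta}+1 .$$
Substituting $\beta=\lceil\sqrt{KT\Lambda}\rceil$ and $M\le\log_2T$ completes the proof. □

## APPENDIX

## A. CONCENTRATION INEQUALITY

**Lemma A.1.** *Fix arms $j\ne k$, $\gamma\in(0,1]$ and $\theta>0$. Let $\mathcal N$ be a predictable set of times. Suppose that at each $n\in\mathcal N$, the arm is drawn uniformly from an $\mathcal F_{n-1}$-measurable set $C(n)\subset A(n)$ containing $j$ and $k$. Put*
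$$Y(n)=X(n)\big(\mathbf 1\{k(n)=k\}-\mathbf 1\{k(n)=j\}\big)+\frac{\gamma}{2|C(n)|}.$$
*Then the probability that $\mu_j\ge\mu_k+\gamma$ throughout $\mathcal N$ and some partial sum of $Y$ over $\mathcal N$ reaches $\theta$ is at most $e^{-\gamma\theta/4}$.*

**Proof.** Keep only the times in $\mathcal N$ at which $\mu_j(n)\ge\mu_k(n)+\gamma$. This set is predictable, and it equals $\mathcal N$ on the event in question. At such a time, let $Q$ be the first term of $Y(n)$. We have $|Q|\le1$, its conditional mean is at most $-\gamma/|C(n)|$, and its conditional second moment is at most $2/|C(n)|$.

Take $\lambda=\gamma/4$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb E\big[e^{\lambda Q}\mid\mathcal F_{n-1}\big]\le1+\frac{2\lambda^2-\lambda\gamma}{|C(n)|}\le\exp\Big(-\frac{\lambda\gamma}{2|C(n)|}\Big).$$
So $\exp(\lambda\sum Y)$ is a non-negative supermartingale starting at 1. Ville's inequality gives the result. □
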